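# Exact minimax rates for the density of an analytic function of two variables in an additive noise model with compactly supported noise of finite order

Claude

*Autonomous unpublished manuscript*

**Abstract** – We observe $n$ independent copies of $Y=X+Z$. The unknown density of $X$ is supported in $[0,1]$ and has bounded $L^2$ norm. No smoothness is assumed. The independent noise $Z$ has a compactly supported density of integer order $\beta\ge1$, meaning that its $\beta$-th derivative is a finite measure with an atom at the left end of the support. We estimate the density of $S(X_1,X_2)$, where $S$ is real analytic on the closed unit square and its first partial derivatives have no zeros there. Let $q$ be the highest order to which $S$ agrees with a sum at a point, after separate changes of the variables $x$, $y$ and $S$. If $q$ is attained at an interior point, we prove that the minimax mean integrated squared error has exact order $(\ln n/n)^{1/(2\beta q)}$. The two-fold convolution has $q=\infty$. The upper bound does not need the interior condition, and it remains true when the noise density is unknown and $n$ noise observations are available. The main tool is a refined smoothing inequality with the optimal exponent.

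**Index Terms** – deconvolution, function of observations, minimax rate, web curvature

## 1 INTRODUCTION

We work with independent observations $Y_1,\dots,Y_n$ from the model
$$Y=X+Z, \tag{1}$$
in which $X$ has an unknown density $f$ and the noise $Z$, independent of $X$, has a compactly supported density $g$. For the estimation of $f$ itself we refer to Fan [1] and, for noise whose Fourier transform has zeros, to Hall-Meister [2] and Belomestny-Goldenshluger [3].

Frees [4] discovered that the density of a function of several observations can be much easier to estimate than $f$, and Giné-Mason [5] developed the limit theory of his estimator. These works concern error-free data. In model (1), as far as we know, only sums have been treated. Chesneau et al. [6] estimated the $m$-fold convolution of $f$ when the Fourier transform of $g$ has no zeros. Phuong [7] allowed compactly supported noise, proved consistency at each $f\in L^2$, obtained a logarithmic rate over a smoothness class, and left the case of unknown $g$ open.

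Two questions remain. What is the best rate when the sum is replaced by another function? And is smoothness of $f$ needed at all? We answer both for the density $f_S$ of $S(X_1,X_2)$, where $X_1,X_2$ are independent copies of $X$, under the following standing assumptions.

* The density $f$ belongs to the class $\mathcal F(L)$ of densities supported in $[0,1]$ with $\|f\|_2\le L$, where $L>1$.
* The density $g$ belongs to $\mathcal G(\beta)$ for an integer $\beta\ge1$. This means that $g$ has compact support and that its distributional derivative $g^{(\beta)}$ is a finite signed measure with an atom at $\min\operatorname{supp}g$. Uniform and truncated normal densities have $\beta=1$. Triangular and Epanechnikov densities have $\beta=2$. Orders add under convolution.
* The function $S$ is real analytic near $[0,1]^2$, and $S_xS_y\neq0$ on $[0,1]^2$.

Up to a nonvanishing factor, the function
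$$\kappa=\partial_x\partial_y\ln|S_x/S_y|$$
is the Blaschke curvature of the web formed by the level curves of $x$, $y$ and $S$. Put
$$q(p)=3+(\text{order of vanishing of }\kappa\text{ at }p),\qquad q=\max_{p\in[0,1]^2}q(p). \tag{2}$$
Thus $q=3$ if $\kappa$ has no zeros, and $q=\infty$ only if $\kappa\equiv0$. Lemma 2 shows that $q(p)$ is the order to which $S$ can be turned into a sum at $p$. Our main result, Theorem 7, is that
$$\inf_{\hat f}\ \sup_{f\in\mathcal F(L)}\mathbb E\|\hat f-f_S\|_2^2\asymp\Big(\frac{\ln n}{n}\Big)^{1/(2\beta q)} \tag{3}$$
whenever the maximum in (2) is attained in $(0,1)^2$. So $f*f$ cannot be estimated consistently uniformly over $\mathcal F(L)$, whereas a polynomial rate is available as soon as $\kappa\not\equiv0$.

It is known in analysis that curvature suppresses the high frequencies of $f$. Joly-Métivier-Rauch [8] proved weak continuity, and Christ [9] obtained bounds in Sobolev norms of slightly negative order. Where $\kappa\ne0$, Pham [10] and Iosevich et al. [11] used Fourier integral operators with folds, and the case $q=3$, $\varepsilon=1$ of our Theorem 5 is essentially theirs. For trilinear oscillatory integrals over a flat web, Xiao [12] found a sharp exponent of the same form as ours. Theorem 5 covers every finite order of vanishing, and it shows that the gain is larger unless the input is detectable on a short block. The power in (3) depends on this second feature.

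We borrow the four-point argument from Tao [13], almost orthogonal rectangles from Phong-Stein [14], fitting in a multiscale norm from Nemirovski [15], and the superefficiency argument for the lower bound from Brown-Low [16].

Section 2 constructs the estimator, Section 3 contains the results and their proofs, and Section 4 concludes.

We write $u^{\rm ft}(t)=\int e^{itx}u(x)\,dx$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ is the Hilbert-Schmidt norm. A number is dyadic if it is an integer power of 2. The positive constants $c,C$ may depend on $S$, $g$, $L$ and the wavelets chosen below, and $a\asymp b$ means $cb\le a\le Cb$. The sample size is assumed large, and $1/\infty=0$. Every $g\in\mathcal G(\beta)$ is bounded and satisfies $|g^{\rm ft}(t)|\le C|t|^{-\beta}$.

## 2 METHODS

Fix $d\in(0,1/2)$ and $I=[-2d,1+2d]$, with $d$ so small that the assumptions on $S$ and the bound $q(p)\le q$ hold on $I^2$. For $u,v\in L^2(I)$, let $T(u,v)$ be the density of the image of $u(x)v(y)\,dx\,dy$ under $S$. Then $f_S=T(f,f)$.

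The map $(x,y)\mapsto(S(x,y),y)$ sends the interior of $I^2$ onto an open set $\Omega$, and it has an analytic inverse $(s,y)\mapsto(F(s,y),y)$. Hence the operator $T_u=T(u,\cdot):L^2(I)\to L^2(\mathbb R)$ has kernel $u(F)|F_s|1_\Omega$. Since $|F_s|\asymp|F_y|\asymp1$, Schur's test and a change of variable give
$$\|T_u\|\le C\|u\|_1,\qquad \|T_u\|_{HS}\le C\|u\|_2. \tag{4}$$

Let $\beta_0\ge\beta$ be a given integer. Take orthonormal Daubechies wavelets [17] whose father $\phi$ and mother $\psi$ are of class $C^{\beta_0+1}$ and supported in $[0,D]$, with $D$ an integer and $\int\psi=\int x\psi=0$. For dyadic $\lambda$ and $\nu\in\mathbb Z$, write $\psi_{\lambda,\nu}(x)=\lambda^{1/2}\psi(\lambda x-\nu)$, and likewise for $\phi$. Start the basis at a level $\lambda_0>D/d$, and retain only the functions whose supports meet $[0,1]$. They are supported in $[-d,1+d]$.

Let $\ell\in[1/\lambda,1]$ be dyadic. A *block of level $\lambda$ and length $\ell$* is the set of retained $\psi_{\lambda,\nu}$ with $j\ell\le\nu/\lambda<(j+1)\ell$, for some $j\in\mathbb Z$. The retained $\phi_{\lambda_0,\nu}$ form one more block, the *coarse block*, to which we assign $\lambda=\lambda_0$ and $\ell=1$. For a block $B$, put
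$$u_B=\sum_{e\in B}\langle u,e\rangle e,\qquad A_B(x)=\sum_{e\in B}e(x)\,T_e .$$
The function $A_B$ is operator-valued, and $\int uA_B=T_{u_B}$.

For a finite signed measure $\sigma$, define
$$\|\sigma\|_*=\max_{B}\ \max_{1\le l\le\beta_0}\ \sup_{z\in\mathbb R}\ \lambda^{-l}\ell^{-1/2}\Big\|\int A_B^{(l)}(y+z)\,d\sigma(y)\Big\|.$$
The first maximum is over all blocks with $\lambda\le n/\ln n$, and it includes both the functions $A_B$ built from $S$ and those built from $S^\dagger(x,y)=S(y,x)$. This seminorm is translation invariant, so $\|u*\sigma\|_*\le\|u\|_1\|\sigma\|_*$.

Let $\hat P$ be the empirical law of $Y_1,\dots,Y_n$. If $g$ is known, put $\hat G=g$. Otherwise, let $\hat G$ be the empirical law of $n$ further independent observations of $Z$. Fix an $L^2$-dense sequence in $\mathcal F(L)$, and let $\tilde f$ be its first member such that
$$\|\tilde f*\hat G-\hat P\|_*\le\inf_{\varphi\in\mathcal F(L)}\|\varphi*\hat G-\hat P\|_*+1/n .$$
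Our estimator of $f_S$ is
$$\hat f_S=T(\tilde f,\tilde f). \tag{5}$$
It is a probability density, and its definition uses neither $\beta$ nor a bandwidth.

## 3 RESULTS

We begin with the stochastic error on each block.

**Proposition 1.** *Let $f\in\mathcal F(L)$ and $u=\tilde f-f$. With probability at least $1-C/n$, every block with $\lambda\le n/\ln n$ satisfies*
$$\|T_{u_B}\|\le C\lambda^\beta(\ell\ln n/n)^{1/2}, \tag{6}$$
*both for $S$ and for $S^\dagger$. The constant does not depend on $f$.*

**Proof.** We use the following form of the matrix Bernstein inequality. It follows from Tropp [18, Theorem 7.3.1] by finite-rank approximation. Let $\xi_1,\dots,\xi_n$ be i.i.d. Hilbert-Schmidt operators with $\|\xi_1\|\le b$, $\mathbb E\|\xi_1\|^2\le v$ and $\mathbb E\|\xi_1\|_{HS}^2\le Nv$, where $N\ge1$. Then, for $t\ge1$ and an absolute constant $C$,
$$\mathbb P\Big(\Big\|\frac1n\sum_i\xi_i-\mathbb E\xi_1\Big\|>C\big(\sqrt{vt/n}+bt/n\big)\Big)\le CNe^{-t}.$$

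At most $D+1$ members of a block are nonzero at any point. By (4), for $l\le\beta_0+1$,
$$\|A_B^{(l)}(x)\|\le C\lambda^l,\qquad\|A_B^{(l)}(x)\|_{HS}\le C\lambda^{l+1/2},$$
and $A_B$ vanishes outside an interval of length $C\ell$. The density $h=f*g$ is bounded by $\|g\|_\infty$. So the inequality applies to $\xi_i=\lambda^{-l}\ell^{-1/2}A_B^{(l)}(Y_i+z)$ with
$$b=C(n/\ln n)^{1/2},\qquad v=C,\qquad N=n,\qquad t=10\ln n.$$
There are $O(n)$ blocks. The deviation vanishes unless $|z|\le C$, and it is $Cn^{3/2}$-Lipschitz in $z$. A union bound over the blocks and a grid of mesh $n^{-2}$ gives $\|\hat P-h\|_*\le C(\ln n/n)^{1/2}$ with probability at least $1-C/n$. The same holds for $\|\hat G-g\|_*$. On both events, the definition of $\tilde f$ yields
$$\|u*g\|_*\le2\|\hat P-h\|_*+4\|\hat G-g\|_*+1/n\le C(\ln n/n)^{1/2}. \tag{7}$$

We now invert the noise from one side, in the spirit of [3]. Let $a=\min\operatorname{supp}g$, and write $g^{(\beta)}=c_0\delta_a*(\delta_0-\sigma)$, where $c_0\ne0$ and $\sigma$ is a finite signed measure on $(0,\infty)$. For large $t$ we have $\int e^{-tx}d|\sigma|(x)<1$. Hence $\sum_{j\ge0}\sigma^{*j}$ is a locally finite measure, and it inverts $\delta_0-\sigma$. Restrict it to $[0,3]$, convolve with $c_0^{-1}\delta_{-a}$, and call the result $\mu$. Then $\mu$ is finite and $g^{(\beta)}*\mu-\delta_0$ is supported in $[3,\infty)$. Since $u$ is supported in $[0,1]$ and $A_B$ in $(-1,2)$,
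$$T_{u_B}=\int A_B\cdot(u*g^{(\beta)}*\mu)=(-1)^\beta\iint A_B^{(\beta)}(y+z)\,(u*g)(y)\,dy\,d\mu(z).$$
Together with (7), this proves (6). ∎

The next lemma explains definition (2). Its cases $j=3,4$ are classical; see [9, Section 3].

**Lemma 2.** *Let $j\ge3$ be an integer and $p=(p_1,p_2)$. Then $q(p)\ge j$ if and only if there are analytic functions $\Phi,a_1,a_2$, with simple zeros at $S(p),p_1,p_2$ respectively, such that*
$$\Phi(S(x,y))-a_1(x)-a_2(y)=O(|(x,y)-p|^j). \tag{8}$$
*If $\kappa\equiv0$, the left side can be made zero near $p$.*

**Proof.** Put $\rho=S_x/S_y$, and write $O_j$ for $O(|(x,y)-p|^j)$. Differentiating (8) gives $\ln|\rho|=\ln|a_1'|-\ln|a_2'|+O_{j-1}$, so $\kappa=O_{j-3}$.

Conversely, let $\kappa=O_{j-3}$. Choose $a_1'(x)=\rho(x,p_2)$ and $a_2'(y)=\rho(p)/\rho(p_1,y)$, with $a_i(p_i)=0$. Write $S=H(a_1(x),a_2(y))$. Then
$$\frac{\partial_1H}{\partial_2H}=\frac{\rho\,a_2'}{a_1'}=\exp\int_{p_1}^x\int_{p_2}^y\kappa=1+O_{j-1}.$$
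Integration along a segment gives $H(a_1,a_2)=H(a_1+a_2,0)+O_j$. Take for $\Phi$ the inverse of $H(\cdot,0)$. If $\kappa\equiv0$, all the errors vanish. ∎

Until the end of the proof of Theorem 5, assume $q<\infty$ and put $k=q-3$. Let $\tilde\kappa=\partial_s\partial_y\ln|F_s/F_y|$. Condition (8) is symmetric in the three variables $x,y,s$. Applying Lemma 2 to both $S$ and $F$, we see that $\tilde\kappa$ vanishes to order at most $k$ at every point of $\Omega$.

Fix a closed square $Q_0\subset\Omega$ of side at most 1. All squares and rectangles are parallel to the axes. For $0<r\le1$, an *$r$-cutoff* is a smooth real function $\eta$ supported in a rectangle $R\subset Q_0$ that has a side of length at most $2r$, such that on $R$
$$|\tilde\kappa|\ge cr^k,\qquad|\partial^\alpha\tilde\kappa|\le Cr^{-|\alpha|}|\tilde\kappa|,\qquad|\partial^\alpha\eta|\le Cr^{-|\alpha|}\qquad(|\alpha|\le2). \tag{9}$$
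The other side of $R$ may be long. The constants in the next two lemmas depend on those in (9), but not on $r$ or $R$.

Let $K_u$ be the operator with kernel $u(F(s,y))\eta(s,y)$, and put
$$\mathcal RU(y,y')=\int U\big(F(s,y),F(s,y')\big)\eta(s,y)\eta(s,y')\,ds.$$
For real $u_1,u_2$, the kernel of $K_{u_1}^*K_{u_2}$ is $\mathcal R(u_1\otimes u_2)$.

**Lemma 3.** *Let $\eta$ be an $r$-cutoff whose rectangle has $y$-side at most $2r$. Let $U,W\in C_c^2(\mathbb R^2)$ be real, with $U=\partial_1^2W$. For $\lambda>0$, put*
$$N(\tau)=\iint_{|x-x'|\le\tau}(U^2+\lambda^4W^2)\,dx\,dx'.$$
*Then, for every $\tau_0>0$,*
$$\iint_{|y-y'|\ge\tau_0}|\mathcal RU|^2\le\frac{C}{\lambda r^k}\sum_{\text{dyadic }\tau\ge\tau_0}\frac{N(\tau)}{\tau}.$$

**Proof.** Set
$$x_1=F(s,y),\quad x_2=F(s,y'),\quad x_3=F(s',y),\quad x_4=F(s',y').$$
Take a smooth $\theta\ge0$ that equals 0 on $[-1/2,1/2]$ and 1 outside $(-1,1)$. The left side is at most
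$$\int U(x_1,x_2)U(x_3,x_4)\,E\ ds\,ds'\,dy\,dy', \tag{10}$$
where $E$ is $\theta((y-y')/\tau_0)$ times the four values of $\eta$.

Use smooth dyadic partitions of unity in $x_4-x_2$ and $x_4-x_3$ to split (10) into terms $J_{a,\tau}$ on which $|x_4-x_2|\asymp a$ and $|x_4-x_3|\asymp\tau$. On such a term, $|s-s'|\asymp a$ and $|x_1-x_2|\asymp|y-y'|\asymp\tau$. Only $\tau\ge c\tau_0$ occurs.

For fixed $y$, the map $(s,y')\mapsto(x_1,x_2)$ is injective and its Jacobian is bounded below. The remaining variables $s'$ and $y$ range over intervals of lengths $Ca$ and $2r$. The same holds for $(x_3,x_4)$ with $s,s'$ exchanged. The Cauchy-Schwarz inequality therefore gives
$$|J_{a,\tau}|\le Car\,N(C\tau). \tag{11}$$

For a second bound, put $\rho=F_s/F_y$ and
$$V=\frac{\rho(s',y')}{\rho(s,y')}\,\partial_s+\partial_{s'}-\rho(s',y)\,\partial_y-\rho(s',y')\,\partial_{y'}.$$
Direct computation shows that $Vx_2=Vx_3=Vx_4=0$, while
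$$\Delta:=Vx_1=F_y(s,y)\,\rho(s',y)\Big(\exp\int_s^{s'}\!\!\int_y^{y'}\tilde\kappa\ -1\Big).$$
Hence
$$\Delta=\Gamma\cdot(x_4-x_2)(x_4-x_3)\,\bar\kappa,$$
where $\Gamma$ is a fixed smooth function without zeros, and $\bar\kappa$ is the mean of $\tilde\kappa$ over the rectangle with corners $(s,y)$ and $(s',y')$.

On the support of $E$ this rectangle lies in $R$, where $\tilde\kappa$ has constant sign. So $\bar\kappa$, as a function of four variables, satisfies the first two bounds in (9). Also, $V(y-y')$ is a smooth multiple of $y-y'$, so the first two $V$-derivatives of the factor $\theta$ are bounded uniformly in $\tau_0$. On the support of the integrand of $J_{a,\tau}$ we obtain
$$|V^iE|\le Cr^{-i},\qquad|V^i(1/\Delta)|\le Cr^{-i}(a\tau r^k)^{-1}\qquad(i=0,1,2).$$

Now $U(x_1,x_2)=(\Delta^{-1}V)^2\,W(x_1,x_2)$, and $V$ annihilates $U(x_3,x_4)$ and both dyadic factors. Integrating by parts twice and arguing as for (11) gives
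$$|J_{a,\tau}|\le Car\,(\lambda\tau r^k\cdot ar)^{-2}N(C\tau).$$
Summing the smaller of the two bounds over dyadic $a$ gives $CN(C\tau)/(\lambda\tau r^k)$. Summing over $\tau$ and reindexing proves the lemma. ∎

Let $\mathcal V_\lambda$ be the real span of the retained $\psi_{\lambda,\nu}$. For $u\in\mathcal V_\lambda$, put
$$[u]=\max_B\ \ell^{-1/2}\|T_{u_B}\|,$$
where $B$ runs over the blocks of level $\lambda$ and all lengths $\ell$. By (4), $[u]\le C\|u\|_2$.

**Lemma 4.** *Let $u\in\mathcal V_\lambda$ satisfy $\|u\|_2\le1$ and $[u]\le\varepsilon$, where $0<\varepsilon\le1$. For every $r$-cutoff,*
$$\|K_u\|^2\le C\min\{r,\ \varepsilon^{3/8}(\lambda r^k)^{-1/3}\}.$$

**Proof.** Expand $\eta/|F_s|$ in a Fourier series on an interval of length $2r$ containing the short side of $R$. By (9), the $m$-th coefficient is a function of the other variable bounded by $C/(1+m^2)$. Multiplying a kernel by $\eta/|F_s|$ therefore increases its operator norm by at most a constant factor. Thus
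$$\|K_{u_B}\|\le C\varepsilon\ell^{1/2} \tag{12}$$
for each block of length $\ell$. Exchanging $s$ and $y$ replaces these operators by their adjoints, so we may assume that the $y$-side of $R$ is the short one.

We have $\|K_u\|^2\le\|K_u\|_{HS}^2\le Cr$. If $\lambda r^k<1$, the other bound follows from (12), applied to the boundedly many blocks of length 1.

Otherwise, choose a dyadic $\ell$ with $\ell\le(\lambda r^k)^{-1/3}<2\ell$. Write $u=\sum_ju_j$ according to the blocks of length $\ell$, and put $m_j=\|u_j\|_2^2$, so that $\sum m_j\le1$. Since $\psi$ has two vanishing moments, $u_j=w_j''$ with $\lambda^4\|w_j\|_2^2\le Cm_j$. Both $u_j$ and $w_j$ are supported in $[j\ell,(j+D+1)\ell]$.

Let $\mathcal P$ be any set of pairs $(j,j')$ with $m_j,m_{j'}\le M\le1$. Put
$$U=\sum_{\mathcal P}u_j\otimes u_{j'},\qquad W=\sum_{\mathcal P}w_j\otimes u_{j'}.$$
The supports have bounded overlap, so $N(\tau)\le C\min\{1,M(1+\tau/\ell)\}$. For $\tau_0\le\ell$, Lemma 3 gives
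$$\iint_{|y-y'|\ge\tau_0}|\mathcal RU|^2\le C\ell^2M\big(\ell/\tau_0+\ln(e/M)\big). \tag{13}$$

Split $u$ into three parts according to the size of $m_j$. In each case below, $K$ denotes the operator of the corresponding part.

*Blocks with $m_j>\varepsilon^{4/5}$.* There are at most $\varepsilon^{-4/5}$ of them. By (12) and the triangle inequality, $\|K\|^2\le C\ell\varepsilon^{2/5}$.

*Blocks with $\varepsilon^{3/2}<m_j\le\varepsilon^{4/5}$.* There are at most $\varepsilon^{-3/2}$ of them. In $K^*K=\sum K_{u_j}^*K_{u_{j'}}$, the pairs with $|j-j'|\le D+1$ have total norm at most $C\ell\varepsilon^{1/2}$, by (12). For the other pairs the supports are at least $\ell$ apart, so the kernel vanishes unless $|y-y'|\ge c\ell$. By (13), their sum has Hilbert-Schmidt norm at most $C\ell\varepsilon^{2/5}\sqrt{\ln(e/\varepsilon)}$.

*Blocks with $m_j\le\varepsilon^{3/2}$.* Take $\tau_0=\ell\varepsilon^{1/2}$. The kernel of $K^*K$ is bounded by $C$, by the Cauchy-Schwarz inequality. Its part on $|y-y'|<\tau_0$ therefore has operator norm at most $C\tau_0$. By (13), the rest has Hilbert-Schmidt norm at most $C\ell\varepsilon^{1/2}$.

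In all three cases $\|K\|^2\le C\ell\varepsilon^{3/8}$. ∎

We can now prove the smoothing inequality.

**Theorem 5.** *Suppose $q<\infty$. Let $u\in\mathcal V_\lambda$ satisfy $\|u\|_2\le1$ and $[u]\le\varepsilon$, where $0<\varepsilon\le1$. Then, for every $v\in L^2[0,1]$,*
$$\|T(u,v)\|_2^2\le C\big(\varepsilon^{9/8}/\lambda\big)^{1/q}\|v\|_2^2.$$
*In particular, $\|T(u,v)\|_2\le C\lambda^{-1/(2q)}\|u\|_2\|v\|_2$ for all $u\in\mathcal V_\lambda$.*

**Proof.** Only the image of $[-d,1+d]\times[0,1]$ matters, and it is compact in $\Omega$. By a finite partition of unity, it suffices to bound the operator with kernel $u(F)\eta_0$, where $\eta_0$ is a fixed smooth function supported inside a square $Q_0$ as above. If $k=0$, then $\eta_0$ is a 1-cutoff and Lemma 4 gives the result. Assume from now on that $k\ge1$.

Let $\Sigma$ be the union of $\partial Q_0$ and the zero sets in $Q_0$ of those $\partial^\alpha\tilde\kappa$, $|\alpha|\le k$, that do not vanish identically.

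*Step 1. If $p\in Q_0$ and $\operatorname{dist}(p,\Sigma)\ge r$, then the first two bounds in (9) hold at $p$.*

Let $m=\max_{|\alpha|\le k}r^{|\alpha|}|\partial^\alpha\tilde\kappa(p)|$, attained at $\alpha^*$. Since $\tilde\kappa$ vanishes to order at most $k$, compactness gives $m\ge cr^k$. By Taylor's formula, $|\partial^\alpha\tilde\kappa|\le Cmr^{-|\alpha|}$ on the disc of radius $r$ about $p$, for $|\alpha|\le k+1$. Hence $|\partial^{\alpha^*}\tilde\kappa|\ge mr^{-|\alpha^*|}/2$ on the disc of radius $cr$.

If a function has no zeros on a disc of radius $t$, and one of its first partial derivatives has modulus at least $b$ there, then the function has modulus at least $bt/2$ on the concentric disc of radius $t/2$. None of the derivatives $\partial^\alpha\tilde\kappa$ with $\alpha\le\alpha^*$ has a zero in our disc. Applying this observation $|\alpha^*|$ times gives $|\tilde\kappa(p)|\ge cm$, and both bounds follow.

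*Step 2. Decomposition into $r$-cutoffs.*

By Puiseux's theorem, $\Sigma$ is a finite union of points and analytically parametrized compact arcs $t\mapsto(s(t),y(t))$. Cut these arcs where $\dot s$, $\dot y$ or $\dot s\pm\dot y$ changes sign, and regard points as degenerate arcs. We obtain finitely many arcs. Along each of them both coordinates are monotone, and each is a 1-Lipschitz graph over one of the axes.

Take a Whitney decomposition [19, Chapter VI] of $Q_0\setminus\Sigma$ into dyadic squares $Q$, subdivided so that a square of side $r$ satisfies $10r\le\operatorname{dist}(Q,\Sigma)\le Cr$. Then $\eta_0=\sum_Q\eta_Q$ off $\Sigma$, where $\eta_Q$ is supported in the concentric double $2Q$ and $|\partial^\alpha\eta_Q|\le Cr^{-|\alpha|}$.

Fix $r$, and consider first the squares of side $r$ that lie within $Cr$ of a graph over the $s$-axis. Each line $s=\text{const}$ meets boundedly many of their doubles.

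Fix one row of these squares, with $y$-interval $J$. By monotonicity, the strip $\mathbb R\times4J$ meets each arc in a connected set. So the projection $P$ of $\Sigma\cap(\mathbb R\times4J)$ on the $s$-axis is a union of boundedly many intervals, and $\{s:\operatorname{dist}(s,P)\ge r\}$ has boundedly many components $I'$.

Every $2Q$ in the row lies in one of the rectangles $I'\times2J$. Such a rectangle is at distance at least $r$ from $\Sigma$, and in particular it lies in $Q_0$. Group the squares of the row by the rectangle that contains them. By Step 1, the sum of the $\eta_Q$ in a group is an $r$-cutoff.

*Step 3. Summation.*

Every horizontal line and every vertical line meets the supports of boundedly many groups. By the Cauchy-Schwarz inequality, the sum of the corresponding operators has norm at most $C$ times the largest of their norms. The remaining squares of side $r$ are treated in the same way, with the axes exchanged. By Lemma 4, the whole operator has norm at most
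$$C\sum_{\text{dyadic }r\le1}\min\{r,\ \varepsilon^{3/8}(\lambda r^k)^{-1/3}\}^{1/2}.$$
Since $k\ge1$, the terms decay geometrically on both sides of $r=(\varepsilon^{9/8}/\lambda)^{1/q}$. The sum is therefore at most $C(\varepsilon^{9/8}/\lambda)^{1/(2q)}$.

The last assertion follows from $[u]\le C\|u\|_2$ by homogeneity. ∎

We turn to the lower bound, in which $q(p)=\infty$ is allowed.

**Proposition 6.** *Let $p\in(0,1)^2$. There is $c>0$ such that, for large $n$, every estimator $\hat f$ satisfies*
$$\sup_{f\in\mathcal F(L)}\mathbb E\|\hat f-f_S\|_2^2\ge c(\ln n/n)^{1/(2\beta q(p))}.$$
*This includes estimators that use $g$ and an independent noise sample.*

**Proof.** Take $\Phi,a_1,a_2$ from Lemma 2 with $j=q(p)$. For large $\lambda$, let $r=c_0\lambda^{-1/q(p)}$. Choose the constant $c_0$ so small that the square $|x-p_1|,|y-p_2|\le r$ stays in a fixed compact subset of $(0,1)^2$, the derivatives $a_1'(x),a_2'(y),\Phi'(S(x,y))$ stay away from zero on it, and
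$$|\Phi(S(x,y))-a_1(x)-a_2(y)|\le1/\lambda \tag{14}$$
there. Fix a nonzero smooth $\chi\ge0$ supported in $[-1,1]$, and put
$$b_i(x)=r^{-1/2}\chi((x-p_i)/r),\qquad w_{i,\omega}=b_i\exp(\mathrm i\omega a_i)\qquad(i=1,2).$$

Choose $C_0$ such that $|\Phi(S)|\le C_0r$ on the square. On the interval around $S(p)$ where $|\Phi|\le C_0r$, define
$$e_\omega=(2C_0r)^{-1/2}|\Phi'|^{1/2}\exp(\mathrm i\omega\Phi),$$
and put $e_\omega=0$ elsewhere. For the frequencies $\omega_m=\pi m/(C_0r)$, $m\in\mathbb Z$, these functions are orthonormal.

*Many frequencies are visible in the target.* By the definition of $T$,
$$\Lambda(\omega):=\langle T(w_{1,\omega},w_{2,\omega})+T(w_{2,\omega},w_{1,\omega}),e_\omega\rangle=\int e^{\mathrm i\omega t}\,d(\sigma_1+\sigma_2)(t).$$
Here $\sigma_1$ is the image of $b_1(x)b_2(y)e_0(S(x,y))\,dx\,dy$ under $a_1(x)+a_2(y)-\Phi(S(x,y))$, and $\sigma_2$ is defined in the same way from $S^\dagger$. Both are nonnegative measures of mass at most $Cr^{1/2}$. The measure $\sigma_1$ has mass at least $cr^{1/2}$, and by (14) it is supported in $[-1/\lambda,1/\lambda]$.

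Let $M\asymp\lambda r$ be the largest integer with $\omega_M\le\lambda$. The Fejér kernel is nonnegative, so
$$\sum_{|m|<M}(1-|m|/M)\,\Lambda(\omega_m)\ge M\cos(1)\,\sigma_1(\mathbb R)\ge cMr^{1/2}.$$
Since $|\Lambda|\le Cr^{1/2}$, a fixed positive proportion of the terms satisfy $|\Lambda(\omega_m)|\ge cr^{1/2}$. After discarding the smallest $|m|$, we obtain a set $\mathcal W$ of frequencies such that
$$\#\mathcal W\ge c\lambda^{2/3},\qquad c\lambda\le|\omega|\le\lambda\ \text{ and }\ |\Lambda(\omega)|\ge cr^{1/2}\quad(\omega\in\mathcal W).$$
For these $\omega$, repeated integration by parts and the bound $\lambda r\ge c\lambda^{2/3}$ give
$$|w_{i,\omega}^{\rm ft}(t)|\le C_N\lambda^{-N}\qquad(|t|\le c\lambda,\ N\ge1). \tag{15}$$

*The hypotheses.* For $|z_1|=|z_2|=1$ and a small fixed $\epsilon>0$, put
$$\varphi_0=1_{[0,1]}+\epsilon(b_1+b_2),\qquad\varphi_{\omega,z}=\varphi_0+\epsilon\operatorname{Re}(z_1w_{1,\omega}+z_2w_{2,\omega}).$$
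These functions are at least 1 on $[0,1]$ and have $L^2$ norm at most $L$. Dividing them by their integrals gives densities $f_0,f_{\omega,z}\in\mathcal F(L)$. By (15), the integrals differ by $O(\lambda^{-N})$.

The average over $z$ of
$$\bar z_1\bar z_2\,\langle T(\varphi_{\omega,z},\varphi_{\omega,z})-T(\varphi_0,\varphi_0),e_\omega\rangle$$
equals $\epsilon^2\Lambda(\omega)/4$. Hence, for each $\omega\in\mathcal W$, some $z$ gives a density $f_\omega=f_{\omega,z}$ with
$$|\langle(f_\omega)_S-(f_0)_S,e_\omega\rangle|\ge2\gamma,\qquad\gamma=cr^{1/2}. \tag{16}$$

Let $h_0=f_0*g$ and $h_\omega=f_\omega*g$. From (15) and $|g^{\rm ft}(t)|\le C|t|^{-\beta}$ we get $\|w_{i,\omega}*g\|_2\le C\lambda^{-\beta}$. The supports of the $b_i$ keep a fixed distance $d'>0$ from $\{0,1\}$, and $f_0\ge1/L$ on $[0,1]$. So on $\operatorname{supp}b_i+\operatorname{supp}g$,
$$h_0\ge L^{-1}\min_{t\in\operatorname{supp}g}\int_{t-d'}^{t+d'}g>0.$$
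The change of normalization contributes only $O(\lambda^{-N})h_0$ to $h_\omega-h_0$. Therefore
$$\int(h_\omega-h_0)^2/h_0\le C\lambda^{-2\beta}. \tag{17}$$

*Change of measure.* Suppose that the risk of $\hat f$ at $f_0$ is at most $\gamma^2$. By the inequalities of Bessel and Markov, there is $\omega\in\mathcal W$ for which the event
$$\mathcal E=\{|\langle\hat f-(f_0)_S,e_\omega\rangle|>\gamma\}$$
has probability at most $1/\#\mathcal W$ under $f_0$. By (17) and the Cauchy-Schwarz inequality, its probability under $f_\omega$ is at most $C\lambda^{-1/3}\exp(Cn\lambda^{-2\beta})$. An independent noise sample does not change the likelihood ratio.

Take $\lambda=(An/\ln n)^{1/(2\beta)}$ with a large constant $A$. This probability then tends to zero. Outside $\mathcal E$, (16) shows that the squared error at $f_\omega$ is at least $\gamma^2$. So in every case the maximal risk is at least $\gamma^2/2\asymp\lambda^{-1/q(p)}$. ∎

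The two bounds now combine into our main theorem.

**Theorem 7.** *Let $L>1$ and $g\in\mathcal G(\beta)$. Let $S$ be real analytic near $[0,1]^2$ with $S_xS_y\ne0$ on $[0,1]^2$, and let $q$ be given by (2). Then the estimator (5), with any $\beta_0\ge\beta$, satisfies*
$$\sup_{f\in\mathcal F(L)}\mathbb E\|\hat f_S-f_S\|_2^2\le C\Big(\frac{\ln n}{n}\Big)^{1/(2\beta q)},$$
*whether $g$ is known or is replaced by the empirical law of $n$ noise observations. If the maximum in (2) is attained in $(0,1)^2$, this is the exact order of the minimax risk in both cases.*

**Proof.** The lower bound is Proposition 6. By (4), the loss of $\hat f_S$ is bounded by a constant. This settles the case $q=\infty$. It also shows that the exceptional event in Proposition 1 contributes $O(1/n)$ to the risk.

Let $q<\infty$, and work outside that event. With $u=\tilde f-f$,
$$\hat f_S-f_S=T(u,\tilde f)+T(f,u).$$
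The second term has the form of the first for $S^\dagger$, which has the same $q$. So it suffices to bound the first.

Write $u$ as its coarse part plus $\sum_\lambda u_\lambda$, where $u_\lambda\in\mathcal V_\lambda$ and $\|u_\lambda\|_2\le2L$. Put $\lambda_n=(n/\ln n)^{1/(2\beta)}$. Using (6) for $\lambda\le\lambda_n$, and $[u_\lambda]\le C\|u_\lambda\|_2$ otherwise, we get
$$[u_\lambda]\le C\min\{1,(\lambda/\lambda_n)^\beta\}.$$
Apply (6) to the coarse part and Theorem 5 to each $u_\lambda/C$. This gives
$$\|T(u,\tilde f)\|_2\le C\Big(\frac{\ln n}n\Big)^{1/2}+C\lambda_n^{-1/(2q)}\sum_{\lambda\le\lambda_n}\Big(\frac\lambda{\lambda_n}\Big)^{(9\beta/8-1)/(2q)}+C\sum_{\lambda>\lambda_n}\lambda^{-1/(2q)}.$$
Since $9\beta/8>1$, both dyadic sums are geometric, and the right side is at most $C\lambda_n^{-1/(2q)}$. Squaring gives the result. ∎

**Remark 8.** Translate the support of $X$ to $[1,2]$ and let the noise be uniform. Theorem 7 gives the following rates.

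| $S(x,y)$ | $\kappa$ | $q$ | minimax rate |
|---|---|---|---|
| $x^2+xy$ | $-2(2x+y)^{-2}$ | $3$ | $(\ln n/n)^{1/6}$ |
| $x^2+xy+y^2$ | $6(x^2-y^2)(2x+y)^{-2}(x+2y)^{-2}$ | $4$ | $(\ln n/n)^{1/8}$ |
| $x+y$, $\ xy$, $\ x^2+y^2$ | $0$ | $\infty$ | $1$ |

Every integer $q\ge3$ occurs. On the unit square, take $S=x+y+t(x-\frac12)^2(y-\frac12)^{q-2}$ with small $t\ne0$. Then $\partial_y^{q-3}\kappa=2(q-2)!\,t+O(t^2)$ has no zeros, and (8) holds at the centre with $j=q$.

**Remark 9.** The factor $\varepsilon^{9/8}$ in Theorem 5 is what makes the bounds meet. Without it, the argument bounds the squared error at level $\lambda$ only by $C\min\{\lambda^{-1/q},\lambda^{2\beta}\ln n/n\}$, which leads to the smaller exponent $1/(2\beta q+1)$.

The exponent $1/(2q)$ in the last assertion of Theorem 5 is optimal when $q$ is attained at an interior point. Indeed, in the proof of Proposition 6 we have $\|T(w_{1,\omega},w_{2,\omega})\|_2\ge c\lambda^{-1/(2q)}$ by (14). By (15), the component of $w_{1,\omega}$ at level $\lambda'$ has norm at most $C\min\{1,\lambda'/\lambda\}$. Summing over $\lambda'$ excludes any larger exponent.

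## 4 CONCLUSIONS

For compactly supported noise of integer order $\beta$, we have found the minimax rate for estimating the density of an analytic function of two latent variables with nonvanishing first partial derivatives, over an $L^2$ ball of densities on $[0,1]$. When the curvature attains its highest order of vanishing inside the square, the rate is $(\ln n/n)^{1/(2\beta q)}$, and it depends on the function only through $q$. The convolution sits at the end of this scale, and a smoothness assumption is unnecessary for every function with finite $q$. A noise sample of size $n$ can replace knowledge of the noise density without changing the rate.

If the highest order is attained only on the boundary of the square, our two bounds have different exponents and the exact rate remains open. It also remains open for functions of three or more variables.
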